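# N-PERSON DIFFERENTIAL GAMES WITHOUT A SMALLNESS CONDITION: THE OPTIMAL RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Mills, Zheng and Shaw compute open-loop equilibria from a min-max functional and prove convergence under a smallness condition. We determine how fast any method can reduce this functional when smallness fails. Consider convex games with integrator dynamics, bounded controls, quadratic control costs, and terminal costs whose field of own gradients is bounded and $L$-Lipschitz, $1<L\le2$. The controls may depend on a public random signal. After a large number $S$ of local evaluations of the costs, the best worst-case value of the functional has the exact order $((L-1)/\log S)^2$, provided that the dimension is at least a fixed power of $\log S$. The lower bound holds for two players and every randomized method. The upper bound holds in every dimension, and the rate $(\log S)^{-2}$ extends to general linear dynamics with bounded controls and smooth convex running costs.

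## §0. Introduction

Chen, Mills, Zheng and Shaw [4] characterize the equilibria of an $N$-person differential game as the zeros of a min-max functional of Nikaidô–Isoda type [13]. They compute them by penalty and finite elements, and compare the work with that of a dual method. Their convergence theorem assumes, in condition (B6), that the controls act weakly on the state. They could not verify this even in their first example. This leaves a basic question: what rate of convergence is possible, by any method, without smallness?

For deterministic controls the problem contains the computation of Brouwer fixed points, whose cost is exponential in the dimension [9]. We therefore also allow the players to observe a public signal which enters neither the dynamics nor the costs, as in sunspot and weak equilibria [3], [10]. No player receives private advice. For a normalized class of games with coupling constant $L\in(1,2]$, in sufficiently high dimension, we show that small accuracy $\delta$ costs
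$$\exp\big(\Theta((L-1)/\sqrt\delta)\big)$$
evaluations. A dimension polynomial in $1/\delta$ suffices for the lower bound. For $L\le1$, classical iterations need only $O(\delta^{-1/2})$ evaluations. Thus $L=1$ is the exact boundary of polynomial cost in this class.

The closest earlier work concerns online learning. Our algorithm adapts the nested time scales of Dagan et al. [5] and Peng and Rubinstein [14]; see also [6]. We assign one scale to each time element of the game, which yields a Nash rather than a correlated equilibrium. Fishelson and Mohri [7] obtained Euclidean calibration error $O(1/\log S)$ from the discrete Hilbert transform, and Lemma 1.5 exhibits a cancellation of the same kind. Tang [15] proved their rate optimal against adversarial sequences. That does not give a lower bound for a fixed Lipschitz game which may be evaluated anywhere. For static concave games, Anagnostides et al. [1] proved exponential query bounds for correlated equilibria with prescribed polynomial support. Our lower bound places no restriction on the support.

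We use two familiar devices: imitation games [12], applied to a damped map as in [1], and hidden chains of random vectors [2], [16]. The main new ingredient is the construction in §2.

The notation is as follows.

- $|\cdot|$ is the Euclidean or $\ell^2$ norm, and $\|\xi\|=(E|\xi|^2)^{1/2}$ for a random vector $\xi$.
- $c,C$ are positive absolute constants, which may change from line to line.
- An *averaging operator* is a self-adjoint, positivity preserving operator $\mathcal M$ on $L^2$ of a probability space, with $\mathcal M1=1$. It acts coordinatewise on vectors. It is a contraction, preserves expectations and closed convex ranges, and satisfies Jensen's inequality.

In §1 we state the theorems and prove the upper bounds. In §2 we construct a map with no approximate fixed point, even after averaging, away from its last coordinate. In §3 we reduce the dimension and prove the lower bound. The role of smallness is discussed in §4.

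## §1. Games with a Public Signal. Rate of Convergence.

Consider
$$\dot x=A(t)x+\sum_{i=1}^NB_i(t)u_i+f(t),\qquad x(0)=0,\qquad u_i(t)\in U_i,\qquad 0\le t\le1,$$
$$J_i(u)=\frac12\int_0^1\langle M_iu_i,u_i\rangle\,dt+G_i(u),\qquad G_i(u)=\int_0^1h_i(t,x)\,dt+g_i(x(1)).$$
Put $U=\prod U_i$, $B=[B_1,\dots,B_N]$ and $M=\operatorname{diag}(M_i)$.

A public signal is a filtration $(\mathcal F_t)$, and controls are progressively measurable $U$-valued processes. The min-max functional of [4] becomes
$$\Gamma(u)=\sup_v\,E\sum_{i=1}^N\big[J_i(u)-J_i(v_i,u_{-i})\big]. \tag{1.1}$$
Thus $\Gamma(u)\le\delta$ says that the gains from unilateral deviations add up to at most $\delta$. The trivial filtration gives deterministic open-loop controls.

**The class $\mathcal G(n,L)$.** It consists of the games, with any $N$ and total state dimension at most $n$, such that:

- $x=(x_1,\dots,x_N)$, $\dot x_i=u_i$, $M_i=I$ and $h_i=0$;
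- $U$ is a compact convex subset of the unit ball containing $0$;
- $g_i$ is continuous, and is convex and differentiable in $x_i$;
- on $U$, the field $F=(-\nabla_{x_i}g_i)_i$ is $L$-Lipschitz and $|F|\le1$.

**Methods.** A *method of cost $S$* is a measurable rule which knows $U$ and $L$ and has an arbitrary random seed. It adaptively chooses at most $S$ points and learns the germs of all the $g_i$ there, hence all derivatives that exist. It then returns a control path. This random control is evaluated by (1.1), with any filtration to which it is adapted. Let $\Gamma^*(S,n,L)$ be the infimum, over methods, of the supremum of $\Gamma$ over $\mathcal G(n,L)$.

**Theorem 1.1.** *Let $1<L\le2$, $S\ge\max\{16,(L-1)^{-2}\}$ and $n\ge C(\log S)^{66}$. Then*
$$c\Big(\frac{L-1}{\log S}\Big)^2\le\Gamma^*(S,n,L)\le C\Big(\frac{L-1}{\log S}\Big)^2 .$$
*The upper bound holds for every $n$. The lower bound holds already for two players.*

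For general games let $P[u]=(-\nabla_{u_i}G_i(u))_i$, the gradients being taken in $L^2(0,1)$. One evaluation of $P$ amounts to solving the state equation and the $N$ adjoint equations. We assume the following for all $U$-valued paths $u,v$.

(A1) The $U_i$ are compact and convex, the coefficients are bounded and measurable, $M=M^*\ge I$, and $B(t)$ has norm at most $1$.

(A2) $G_i$ is convex and differentiable in $u_i$.

(A3) $|P[u](1)|\le R$, and $P[u](t)$ is $R$-Lipschitz in $t$.

(A4) With $w(t)=\int_0^tB(u-v)$,
$$\|P[u]-P[v]\|_{L^2(0,1)}\le\Lambda\big(|w(1)|+\|w\|_{L^2(0,1)}\big).$$

**Remark 1.2.** Given (A1), the remaining conditions follow from Gronwall's inequality if $B$ is Lipschitz and the $h_i,g_i$ are convex in $x$, with gradients bounded and Lipschitz on bounded sets, uniformly in $t$. This includes the tracking costs of [4, §2] with bounded data and compact control sets.

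**Theorem 1.3.** *Assume (A1)–(A4). For each $K\ge1$, $2^K$ evaluations of $P$ suffice to construct a control $y$, adapted to $K$ public coin tosses, with*
$$\Gamma(y)\le C(\Lambda R/K)^2 .$$

We need two lemmas. Let $\Psi(t,p)$ minimize $\frac12\langle M(t)a,a\rangle-\langle p,a\rangle$ over $a\in U$. It is $1$-Lipschitz in $p$.

**Lemma 1.4.** *Let $p$ be a square integrable process, not necessarily adapted, and let $y(t)=\Psi(t,E[p(t)|\mathcal F_t])$. Under (A1) and (A2),*
$$\Gamma(y)\le\tfrac12E\int_0^1|P[y]-p|^2dt .$$

**Proof.** By convexity,
$$\sum_i[J_i(v_i,y_{-i})-J_i(y)]\ge\int_0^1\Big(\langle My-P[y],v-y\rangle+\tfrac12|v-y|^2\Big)dt .$$
Since $v-y$ is adapted, the variational inequality for $\Psi$ gives $E\langle My,v-y\rangle\ge E\langle p,v-y\rangle$. Take expectations and complete the square. □

Give $\Omega=\{0,\dots,2^K-1\}$ the uniform law. The *cells of level $k$* are the dyadic intervals of length $2^{K-k}$. Let $E_k$ average over these cells, and put $\Delta_k=E_k-E_{k-1}$, with $E_{-1}=0$. Define the lag $(\mathcal L_k\xi)(s)=\xi(s-2^{K-k})$, where $\xi=0$ at negative arguments.

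**Lemma 1.5.** *Let $\xi_1,\dots,\xi_K$ be vector functions on $\Omega$ with $\|\Delta_j\xi_k\|\le c_j$ for all $j,k$. If the maps $\Psi_k$ are $1$-Lipschitz, then*
$$\Big\|\sum_{k=1}^K\big[\Psi_k(E_k\xi_k)-\Psi_k(\mathcal L_kE_k\xi_k)\big]\Big\|\le C\Big(\sum_{j=0}^Kc_j^2\Big)^{1/2}.$$

**Proof.** Call the $k$-th term $a_k$, and let $l\le k$. On each cell of level $l$, let $\zeta$ be the value of $E_k\xi_k$ on the last subcell of level $k$. The average of $a_k$ over such a cell telescopes, so
$$\|E_la_k\|\le2^{l-k}\|(1-\mathcal L_l)\zeta\|.$$
The last subcell occupies a fraction $2^{l-k}$ of its cell. Hence
$$\|\zeta-E_l\xi_k\|\le2^{(k-l)/2}\sum_{l<j\le k}c_j .$$
For $j\le l$, the function $(1-\mathcal L_l)\Delta_j\xi_k$ vanishes except on the first level-$l$ subcell of each level-$j$ cell. There it equals $(1-\mathcal L_j)\Delta_j\xi_k$. Its norm is thus at most $2\cdot2^{(j-l)/2}c_j$. Therefore
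$$\|E_la_k\|\le2\cdot2^{(l-k)/2}\sum_{l<j\le k}c_j+2\cdot2^{l-k}\sum_{j\le l}2^{(j-l)/2}c_j .$$
Since $\Delta_la_k=0$ for $l>k$, summation over $k$ gives
$$\Big\|\Delta_l\sum_ka_k\Big\|\le C\sum_j2^{-|j-l|/2}c_j .$$
Orthogonality of the $\Delta_l$ and Young's convolution inequality finish the proof. □

**Proof of Theorem 1.3.** Divide $[0,1]$ into equal intervals $I_1,\dots,I_K$. For $s=0,1,\dots,2^K-1$ in turn, compute
$$u(t,s)=\Psi\big(t,(\mathcal L_kE_kp(t,\cdot))(s)\big)\quad(t\in I_k),\qquad p(\cdot,s)=P[u(\cdot,s)]. \tag{1.2}$$
This is explicit, because $u(\cdot,s)$ involves only $p(\cdot,s')$ with $s'<s$.

Now let the coins be the binary digits of $s$. The $k$-th leading digit is revealed at the start of $I_k$. The players use
$$y(t)=\Psi(t,E_kp(t)),\qquad t\in I_k .$$

Put $c_j=\|\Delta_jp(1)\|+\int_0^1\|\Delta_j\dot p\|\,dt$. Then $\|\Delta_jp(t)\|\le c_j$ for all $t$. By (A3) and Minkowski's inequality, $(\sum c_j^2)^{1/2}\le2R$.

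Fix $t$ and $\theta\in[0,1/K)$, and let $t_k=\theta+(k-1)/K$. Apply Lemma 1.5 with $\xi_k=p(t_k)$ and $\Psi_k=1_{\{t_k\le t\}}B(t_k)\Psi(t_k,\cdot)$. Integration in $\theta$ gives
$$\Big\|\int_0^tB(y-u)\Big\|\le CR/K .$$
The result follows from (A4) and Lemma 1.4. □

**Proof of the upper bound in Theorem 1.1.** Here $\Psi$ is the projection onto $U$, and $P[u]\equiv F(x(1))$. Put $t_*=1-L^{-2}\le2(L-1)$. Divide $[0,t_*]$ into $K$ equal intervals and reveal the coins as before.

For $s=0,\dots,2^K-1$ in turn, set
$$a(s)=\frac{t_*}K\sum_k\Psi\big((\mathcal L_kE_kp)(s)\big).$$
Obtain $p(s)$ by $r$ iterations, starting from $0$, of
$$p\mapsto F\big(a(s)+(1-t_*)\Psi(p)\big).$$
The argument of $F$ lies in $U$, and this map contracts by $1/L$. Thus $|p(s)|\le1$, and its fixed point residual is at most $L^{-r}$.

Let $y(t)=\Psi(E[p|\mathcal F_t])$. By Lemma 1.5, its terminal state satisfies
$$\|x(1)-a-(1-t_*)\Psi(p)\|\le Ct_*/K .$$
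Lemma 1.4 gives $\Gamma(y)\le C(t_*/K+L^{-r})^2$.

Take $K=\lfloor\frac14\log_2S\rfloor$ and $r=\lfloor S^{3/4}\rfloor$, so that the cost $2^Kr$ is at most $S$. Since $L-1\ge S^{-1/2}$,
$$L^{-r}\le\exp(-S^{1/4}/4)\le C(L-1)/\log S.\qquad\square$$

## §2. A Map without Averaged Fixed Points

We shall see that equilibria lead to equations $x=\mathcal M\,\Xi(x)$, where the signal determines the averaging operator $\mathcal M$. Any solution satisfies $E\langle H_0x,\Xi(x)\rangle=0$ for every skew matrix $H_0$. We build $\Xi$ so that this identity, with $H_0$ a Hilbert transform, forces $x$ to be small. A source term then gives a contradiction.

Throughout §§2–3, $K$ exceeds a sufficiently large absolute constant.

Let $m=2\cdot4^K$, and regard $V=\mathbb R^m$, with standard basis $e_1,\dots,e_m$, as a subspace of $\ell^2(\mathbb Z)$. Let $Z$ be the right shift, and let
$$H_{jk}=\frac2{\pi(j-k)}\quad(j-k\text{ odd}),\qquad H_{jk}=0\quad(j-k\text{ even}).$$
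With $\hat x(\theta)=\sum x_ke^{ik\theta}$ on $(-\pi,\pi)$, the symbols of $Z$ and $H$ are $e^{i\theta}$ and $i\operatorname{sgn}\theta$. Thus $H^*=-H$ and $H^2=-I$. Let $Z_0,H_0$ be their compressions to $V$.

**Blocks.** Call $\{1,\dots,m\}$ *live*. Cut each live interval of length greater than $2$ into its first two quarters, which are live, and its second half, which is a *block*. Live intervals of length $2$ are also blocks. There are $q=2^{K+1}-1$ blocks. Number them from the left; the first two are $\{1,2\}$ and $\{3,4\}$. Write $x_{[j]}$, $x_{\ge j}$ and $x_{<j}$ for the restrictions of $x$ to the indicated blocks.

**Norms.** On the odd sites of each block, and separately on its even sites, take the orthonormal Haar basis, including the constant vector. This gives an orthonormal basis $\mathcal B$ of $V$ containing $e_1$. The norms $\|x\|_1$ and $\|x\|_\infty$ always refer to coefficients in $\mathcal B$.

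A *run* is a set $\{k,k+2,\dots,k+2r\}\subset\{1,\dots,m\}$. Define
$$\|x\|_*=\inf\Big\{\sum|c_I|\,|I|^{1/2}:\ x=\sum c_I1_I,\ I\text{ runs}\Big\}.$$
The operators $Z_0,Z_0^*$ and restrictions to intervals are contractions for both $|\cdot|$ and $\|\cdot\|_*$.

**Lemma 2.1.**

(i) *$\|x\|_*\le\sqrt2\|x\|_1$, $\ \|x\|_1\le CK\|x\|_*$, and $\|H_0x\|_1\le CK^2\|x\|_1$.*

(ii) *Cut $\mathbb Z$ into two half-lines. Let $x\in\ell^2(\mathbb Z)$ be supported in one, and let $z$ be the restriction of $Hx$ to the sites of $\{1,\dots,m\}$ in the other. Then $\|z\|_1\le CK^2|x|$.*

(iii) *$\|(I+H_0^2)x\|_1\le CK^2|x|$ for $x\in V$.*

**Proof.** (i) Each Haar vector has $*$-norm at most $\sqrt2$, which gives the first inequality.

For the second, we show that $\|1_I\|_1\le CK|I|^{1/2}$. Every run is a disjoint union of dyadic runs, at most two of each length, so we may assume that $I$ is dyadic. If $I$ lies in a block, its Haar coefficients decrease geometrically and $\|1_I\|_1\le C|I|^{1/2}$. Otherwise $I$ consists of the sites of one parity in one or two live intervals. For one live interval with $4^r$ such sites, the norm $a_r$ satisfies $a_0=1$ and $a_r\le2a_{r-1}+2^r$. Hence $a_r\le(r+1)2^r$, as required.

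Finally, $H_0$ is a combination of powers of $Z_0,Z_0^*$ whose coefficients have absolute sum at most $CK$. This gives the third inequality.

(ii) By splitting $x$ we may assume $x\ge0$. On each parity class, $z$ then has one sign and is monotone on its support. For $z_1\ge\dots\ge z_r\ge z_{r+1}=0$ along a run,
$$\|z\|_*\le\sum_i(z_i-z_{i+1})\sqrt i\le\sum_iz_i/\sqrt i\le C\sqrt K\,|z| .$$
Now use (i) and $|z|\le|x|$.

(iii) Let $w$ be the part of $Hx$ outside $\{1,\dots,m\}$. Since $H^2=-I$, the vector $(I+H_0^2)x$ is the restriction of $-Hw$ to $\{1,\dots,m\}$. Apply (ii) to the left and right parts of $w$. □

Let $\lambda_k=1+\frac12+\dots+\frac1k$, with $\lambda_0=0$. Let $T$ be the upper triangular part of $H_0$. Let $W$ be the symmetric matrix whose only nonzero entries are $W_{k,k+1}=W_{k+1,k}=\lambda_k/\pi$. Put
$$\gamma=\frac1{2\lambda_m},\qquad D=Z_0+\gamma(T+W),\qquad b=e_1-e_3,\qquad Q(x)=\int_{-\pi}^{\pi}|\sin\theta|\,|\hat x|^2\frac{d\theta}{2\pi}.$$
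Note that $c/K\le\gamma\le C/K$.

Multiplication by $(\lambda_k)$ is a positive combination of restrictions to intervals, of total weight $\lambda_m$. So $T$ and $W$ each have norm at most $2\lambda_m/\pi$, and
$$|Dx|\le2|x|,\qquad\|Dx\|_*\le2\|x\|_* . \tag{2.1}$$
Also, $D$ extends supports to the right by at most one site.

**Lemma 2.2.** *For $x\in V$,*
$$x_1^2\le2Q(x),\qquad|\langle H_0x,b\rangle|\le2Q(x)^{1/2},\qquad|(Dx)_1|\le C\gamma|x| . \tag{2.2}$$
*If $x_m=0$, then*
$$\langle H_0x,Dx\rangle\ge\tfrac12Q(x)+\tfrac\gamma4|x|^2 . \tag{2.3}$$

**Proof.** The function $(1-\zeta^2)^{1/2}\sum x_k\zeta^{k-1}$ is analytic in the unit disc, equals $x_1$ at $0$, and has mean square $2Q(x)$ on the circle. This gives the first bound. The second follows from $|\hat b|=2|\sin\theta|$. The third holds because the first row of $T+W$ has bounded Euclidean norm.

Let $x_m=0$. By Parseval's formula, $\langle H_0x,Z_0x\rangle=Q(x)$.

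The upper triangular part of $H$ on $\mathbb Z$ has an $L^2$ symbol with imaginary part $\frac12\operatorname{sgn}\theta$. Applied to $x$, it gives $Hx$ at sites $j\le0$, $Tx$ on $\{1,\dots,m\}$, and zero beyond. Therefore
$$\langle H_0x,Tx\rangle=\tfrac12|x|^2-\sum_{j\le0}(Hx)_j^2 .$$
For each of the two parity classes put $X(r)=\sum_kx_k/(k+r)$, $r\ge0$, with $k$ ranging over that class. Let $\sum'$ denote summation over the $r$ of opposite parity. Then
$$\sum_{j\le0}(Hx)_j^2=\frac4{\pi^2}\sum_{\text{classes}}{\sum_r}'X(r)^2 .$$

The matrix $W$ compensates for this boundary term. In the following sums $k\equiv l\pmod2$, and we interchange $k,l$ in the second fraction:
$$\begin{aligned}\langle H_0x,Wx\rangle&=\frac2{\pi^2}\sum x_kx_l\Big(\frac{\lambda_k}{k+1-l}+\frac{\lambda_{k-1}}{k-1-l}\Big)\\&=\frac2{\pi^2}\sum x_kx_l\frac{\lambda_k-\lambda_{l-1}}{k-l+1}=\frac2{\pi^2}\sum_{\text{classes}}\sum_{r\ge1}X(r)X(r-1).\end{aligned}$$
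The last step uses $(\lambda_k-\lambda_j)/(k-j)=\sum_{r\ge1}[(k+r)(j+r)]^{-1}$.

Put $\nabla X(r)=X(r-1)-X(r)$ and $\mu=\max_k|x_k|$. Comparing each of the two sums below with $\sum_{r\ge0}X(r)^2$, we obtain
$$2{\sum_r}'X(r)^2-\sum_{r\ge1}X(r)X(r-1)\le3|X|\,|\nabla X| .$$
Hilbert's inequality [8] gives $|X|\le\pi|x|$, and a telescoping sum gives $|\nabla X(r)|\le\mu/r$. Moreover $|\sin\theta|^{-1/2}$ is integrable, so two applications of Cauchy–Schwarz give
$$\mu\le\int|\hat x|\,\frac{d\theta}{2\pi}\le CQ(x)^{1/4}|x|^{1/2}.$$
Consequently
$$\langle H_0x,(T+W)x\rangle\ge\tfrac12|x|^2-C|x|^{3/2}Q(x)^{1/4}\ge\tfrac14|x|^2-CQ(x).$$
Since $C\gamma\le\frac12$ for large $K$, (2.3) follows. □

To reduce the dimension later, we need a substitute for the identity map whose values are nearly sparse. It must be almost orthogonal to $H_0x$ and must not enter new blocks. Let $\Pi$ be the radial projection of $V$ onto its unit ball.

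**Lemma 2.3.** *There is a $4$-Lipschitz map $\mathcal N:V\to V$ such that:*

(i) *$|\mathcal N(x)|\le1$ and $\|\mathcal N(x)\|_1\le CK^9$;*

(ii) *$x_{\ge j}=0$ implies $\mathcal N(x)_{\ge j}=0$;*

(iii) *for $|x|\le2$, both $|\langle H_0x,\mathcal N(x)\rangle|$ and $|\langle e_1,\mathcal N(x)-\Pi x\rangle|$ are at most $CK^{-2}$.*

**Proof.** Put $\sigma=K^{-7}$ and $\rho=K^{-2}$, and first let $|x|\le1$. Let $\Theta=\Theta(x)$ be diagonal in $\mathcal B$, with entries
$$\min\Big\{1,\ \sigma\big(\langle x,a\rangle^2+\langle H_0x,a\rangle^2\big)^{-1/2}\Big\},\qquad a\in\mathcal B .$$
Put $w=\Theta H_0x$, so that $\|\Theta x\|_\infty\le\sigma$ and $\|w\|_\infty\le\sigma$. Define
$$\begin{aligned}\mathcal N_0(x)&=x-\tfrac12(\Theta x+H_0^*w)\\&=\tfrac12\big[(I-\Theta)x+H_0^*(I-\Theta)H_0x+(I+H_0^2)x\big].\end{aligned}$$

The map $\mathcal Wx=2^{-1/2}(x,H_0x,(I+H_0^2)^{1/2}x)$ is a linear isometry. To obtain $\mathcal N_0(x)$, subtract from each coefficient pair in the first two components of $\mathcal Wx$ its projection onto the disc of radius $\sigma/\sqrt2$, and apply $\mathcal W^*$. Hence $\mathcal N_0$ is $1$-Lipschitz, with $\mathcal N_0(0)=0$.

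At most $2/\sigma^2$ entries of $I-\Theta$ are nonzero. Lemma 2.1 therefore gives $\|\mathcal N_0(x)\|_1\le CK^2/\sigma$. The same lemma gives
$$|\langle H_0x,\mathcal N_0(x)\rangle|=\tfrac12|\langle(I+H_0^2)x,w\rangle|\le CK^2\sigma,$$
$$|\langle e_1,\mathcal N_0(x)-x\rangle|\le\sigma(1+\|H_0e_1\|_1)\le CK^2\sigma .$$

Suppose $x_{\ge j}=0$. Then $\mathcal N_0(x)_{\ge j}=-\frac12(H_0^*w)_{\ge j}$. By Lemma 2.1(ii) and its dual form,
$$|w_{\ge j}|^2\le\sigma\|(H_0x)_{\ge j}\|_1\le CK^2\sigma,\qquad|(H_0^*w_{<j})_{\ge j}|\le CK^2\sigma .$$
Thus $|\mathcal N_0(x)_{\ge j}|\le\rho$. By the Lipschitz bound, every $x$ in the unit ball satisfies
$$|\mathcal N_0(x)_{\ge j}|\le|x_{\ge j}|+\rho . \tag{2.4}$$

Define $\mathcal N_1(x)_{[j]}=\chi_j(x)\,\mathcal N_0(x)_{[j]}$, where $\chi_j(x)=\min\{1,|x_{\ge j}|/\rho\}$. This map has property (ii). By (2.4), applied at the first $j$ with $\chi_j(x)<1$, it differs from $\mathcal N_0$ by at most $2\rho$.

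If $|x-x'|\le\rho$, then $\chi_j(x)\ne\chi_j(x')$ only when $|x_{\ge j}|<2\rho$. On the union of these blocks, $\mathcal N_0(x)$ has norm at most $3\rho$. So
$$|\mathcal N_1(x)-\mathcal N_1(x')|\le|x-x'|+3\rho\,|x-x'|/\rho .$$
Hence $\mathcal N_1$ is $4$-Lipschitz on the unit ball. Take $\mathcal N=\mathcal N_1\circ\Pi$. □

For $\alpha\in(0,1)$ put
$$\eta=\alpha\sqrt\gamma,\qquad v(x)=(Dx+\eta b)/16,\qquad\Xi(x)=\mathcal N(x)+v(x).$$
The map $\Xi$ is $5$-Lipschitz and preserves the ball of radius $2$.

**Proposition 2.4.** *There is an absolute $\alpha$ such that, for large $K$, every averaging operator $\mathcal M$ and every random $x\in V$ with $|x|\le2$ satisfy*
$$\|x-\mathcal M\Xi(x)\|+\|x_m\|\ge\eta^2\ge c/K .$$

**Proof.** Suppose the first inequality fails. After setting $x_m=0$, the residual $r=x-\mathcal M\Xi(x)$ has $\|r\|\le6\eta^2$. The constants below are independent of $\alpha$, and $K$ is so large that $K^{-2}\le\eta^2$.

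Since $\mathcal M$ is self-adjoint and $H_0$ is skew,
$$E\langle H_0x,\Xi(x)\rangle=E\langle H_0r,\Xi(x)\rangle\le12\eta^2 .$$
Lemmas 2.2 and 2.3 now give
$$\tfrac12EQ(x)+\tfrac\gamma4\|x\|^2\le2\eta\,(EQ(x))^{1/2}+C\eta^2 .$$
Hence $EQ(x)\le C\eta^2$. It follows that $\|x_1\|\le C\eta$ and $\|x\|\le C\alpha$.

Since $\mathcal M$ preserves expectations, $|E\langle e_1,\Xi(x)-x\rangle|\le6\eta^2$. Also $|\langle e_1,x-\Pi x\rangle|\le|x_1|\,|x|$. By (2.2) and Lemma 2.3(iii),
$$\eta/16\le\|x_1\|\,\|x\|+C\gamma\le C\alpha\eta+C\gamma .$$
Fix $\alpha$ with $C\alpha\le1/32$. As $\gamma/\eta\to0$ when $K\to\infty$, this is a contradiction. □

## §3. Reduction of the Dimension. The Lower Bound.

Put
$$\tau=K^{-16},\qquad\nu=\tau^2/100,\qquad d=K^{66}.$$
Choose independent uniform vectors $\varphi_a\in\{\pm d^{-1/2}\}^d$, $a\in\mathcal B$, and let $\Phi x=\sum_a\langle x,a\rangle\varphi_a$. Call $\Phi$ *incoherent* if $|\langle\varphi_a,\varphi_{a'}\rangle|\le\nu$ for all $a\ne a'$. By Hoeffding's inequality, this fails with probability at most $m^2e^{-d\nu^2/2}\le1/4$.

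For incoherent $\Phi$,
$$\|\Phi^*\Phi x-x\|_\infty\le\nu\|x\|_1,\qquad|\Phi x|^2\le|x|^2+\nu\|x\|_1^2 . \tag{3.1}$$
In particular, $\Phi$ has norm at most $\sqrt2$ on the span of any set of at most $100/\tau^2$ basis vectors.

Let $s:V\to V$ replace each coefficient $t$ in $\mathcal B$ by $\operatorname{sgn}(t)(|t|-\tau)_+$. On the ball $\mathbb B$ of radius $4$ in $\mathbb R^d$, define
$$y(z)=s(\Phi^*z),\qquad F_0(z)=\Phi\big[s(\mathcal N(y(z)))+s(v(y(z)))\big]. \tag{3.2}$$
Extend $F_0$ to $\mathbb R^d$ by radial projection onto $\mathbb B$.

Suppose $\Phi$ is incoherent. Any $100/\tau^2$ or fewer coefficients of $\Phi^*z$ have sum of squares at most $2|z|^2\le32$. So $y(z)$ has at most $32/\tau^2$ nonzero coefficients. Considering the union of two supports, we see that $y$ is $\sqrt2$-Lipschitz, and $|y|\le6$.

Each summand in the brackets in (3.2) therefore has norm at most $1$ and at most $1/\tau^2$ nonzero coefficients. It follows that $F_0$ takes values in $\mathbb B$ and has Lipschitz constant at most $2(4+\frac18)<9$.

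**Lemma 3.1.** *Let $\Phi$ be incoherent, and let $z$ be a random point of $\mathbb B$ such that $y(z)_{[q]}\ne0$ with probability at most $K^{-4}$. Then every averaging operator $\mathcal M$ satisfies*
$$\|z-\mathcal MF_0(z)\|\ge c/K .$$

**Proof.** Put $\varepsilon=\|z-\mathcal MF_0(z)\|+K^{-2}$ and
$$\mathcal C=\{x\in V:\ |x|\le2,\ \|x\|_*\le K^{10}\}.$$
Let $x\in\mathcal C$. Then $\|x\|_1\le K^{12}$, and $\Phi x\in\mathbb B$ by (3.1). Again by (3.1), the coefficient of $a$ in $y(\Phi x)-x$ is at most $\min\{2\tau,|\langle x,a\rangle|\}$ in absolute value. The same holds for $s(x)-x$, with $\tau$ in place of $2\tau$. Hence
$$|y(\Phi x)-x|,\quad|s(x)-x|,\quad|\Phi(s(x)-x)|\ \le\ \sqrt2K^{-2}\qquad(x\in\mathcal C). \tag{3.3}$$

Let $\psi$ be the distance to the convex set $\Phi\mathcal C$. Choose $x'\in\mathcal C$ measurably, with $|z-\Phi x'|=\psi(z)$. Then
$$|y(z)-x'|\le\sqrt2\,(\psi(z)+K^{-2}).$$
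Set $x''=s(\mathcal N(y(z)))+v(x')$. By (2.1) and Lemma 2.3(i), the vectors $\mathcal N(y(z))$, $v(x')$ and $x''$ all lie in $\mathcal C$. We have
$$F_0(z)-\Phi x''=\Phi\big[s(v(y(z)))-s(v(x'))\big]+\Phi\big[s(v(x'))-v(x')\big].$$
The first bracket has at most $2/\tau^2$ nonzero coefficients, and $v$ is $\frac18$-Lipschitz. Together with (3.3), this yields
$$\psi(F_0(z))\le|F_0(z)-\Phi x''|\le\tfrac14\psi(z)+2K^{-2}. \tag{3.4}$$
Since $\psi$ is convex and $1$-Lipschitz, Jensen's inequality gives $\|\psi(z)\|\le\varepsilon+\|\psi(F_0(z))\|$. By (3.4), $\|\psi(z)\|\le C\varepsilon$.

Now put $x=\mathcal Mx''\in\mathcal C$. By (3.4), $\|z-\Phi x\|\le C\varepsilon$. By (3.3), $\|y(z)-x\|\le C\varepsilon$, and so $\|x'-x\|\le C\varepsilon$. Therefore
$$\|x-\mathcal M\Xi(x)\|\le\|x''-\Xi(x)\|\le C\varepsilon .$$
The hypothesis on the last block gives $\|x_m\|\le6K^{-2}+C\varepsilon$. Proposition 2.4 implies $\varepsilon\ge c/K$, and the term $K^{-2}$ is absorbed for large $K$. □

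**Proof of the lower bound in Theorem 1.1.** Let $K$ be the larger of $\lceil\log_2S\rceil$ and the absolute constant required above. Then $K\le C\log S$, $S+1<q$ and $2d\le n$.

*Step 1. The game.* Put $\beta=(L-1)/8$ and
$$F_\beta(\xi)=(1-\beta)\xi+\tfrac\beta8F_0(8\xi).$$
Let $U_1=U_2$ be the ball of radius $\frac12$ in $\mathbb R^d$. Subscripts on $x$ now refer to the two players. Set
$$g_1=-\langle x_1,x_2\rangle,\qquad g_2=-\langle x_2,F_\beta(x_1)\rangle . \tag{3.5}$$
Each cost is linear in the player's own state, and $F=(x_2,F_\beta(x_1))$. For incoherent $\Phi$, the map $F_\beta$ is $L$-Lipschitz and sends $U_1$ into $U_2$. The game then belongs to $\mathcal G(n,L)$.

*Step 2. The last block stays hidden.* Fix a method of cost $S$, with seed independent of $\Phi$. For $j\ge1$, define $F_0^{(j)}$ by replacing $y(z)$ by $y(z)_{<j+1}$ in the formula for $F_0$. By Lemma 2.3(ii) and the support properties of $D$ and $b$, it depends only on the $\varphi_a$ in the first $j+1$ blocks.

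Run the method in a modified way, answering its $j$-th query from the game built with $F_0^{(j)}$. If it is undefined on the resulting answers, let it query and return zero from then on. For $j\le S$, let $z^j$ be the projection onto $\mathbb B$ of $8$ times the first player's component of the $j$-th query. Let $z^{S+1}=8x_1(1)$ for the returned control.

The point $z^j$ is independent of the $\varphi_a$ in blocks beyond $j$. By Hoeffding's inequality, the event
$$|\langle\varphi_a,z^j\rangle|<\tau\quad\text{for all }j\le S+1\text{ and all }a\text{ in blocks beyond }j \tag{3.6}$$
fails with probability at most $2(S+1)m\,e^{-d\tau^2/32}\le K^{-4}/4$.

On this event, $F_0$ and $F_0^{(j)}$ give the same germs at the $j$-th query. By induction, the modified run is the true run. Moreover $y(z^{S+1})_{[q]}=0$.

By Markov's inequality, we can fix an incoherent $\Phi$ for which (3.6) fails with probability at most $K^{-4}$ over the seed. Lemma 3.1 then applies to $z=8x_1(1)$ for the true output $u$.

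*Step 3. The value of $\Gamma$.* Put $\xi_i=x_i(1)$. The best replies to $u$ are $E[\xi_2|\mathcal F_t]$ and $E[F_\beta(\xi_1)|\mathcal F_t]$, both of which satisfy the constraints. Completing squares gives
$$\Gamma(u)=\frac12\int_0^1\Big(\big\|u_1-E[\xi_2|\mathcal F_t]\big\|^2+\big\|u_2-E[F_\beta(\xi_1)|\mathcal F_t]\big\|^2\Big)dt .$$
The operator $\mathcal K=\int_0^1E[\,\cdot\,|\mathcal F_t]\,dt$ is an averaging operator, and
$$\|\xi_1-\mathcal K\xi_2\|^2+\|\xi_2-\mathcal KF_\beta(\xi_1)\|^2\le2\Gamma(u).$$
Hence $\|\xi_1-\mathcal K^2F_\beta(\xi_1)\|\le2\sqrt{\Gamma(u)}$, that is,
$$\big\|(I-(1-\beta)\mathcal K^2)z-\beta\mathcal K^2F_0(z)\big\|\le16\sqrt{\Gamma(u)} .$$
The inverse of $I-(1-\beta)\mathcal K^2$ has norm at most $1/\beta$. Applying it, we find
$$\|z-\mathcal MF_0(z)\|\le\frac{16}\beta\sqrt{\Gamma(u)},\qquad\mathcal M=\beta\sum_{j\ge0}(1-\beta)^j\mathcal K^{2j+2}.$$
This $\mathcal M$ is an averaging operator, whatever the filtration. Lemma 3.1 gives $\Gamma(u)\ge c\beta^2/K^2$, which proves Theorem 1.1. □

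**Remark 3.2.** The costs (3.5) can be made $C^\infty$. Convolve $F_0$ and all the $F_0^{(j)}$ with a smooth probability kernel of radius $\tau/4$, and use $\tau/2$ in (3.6). The range and the Lipschitz bound are preserved, and $F_0$ changes by less than $K^{-2}$. We claim no bound, uniform in $K$, for the higher derivatives.

## §4. Smallness and Cost

Suppose that $\dot x_i=b_0u_i$ on a horizon $T_0$, that the control cost is $\frac{\mu_0}2|u_i|^2$, and that the terminal field is $L_0$-Lipschitz. After rescaling, $L=b_0^2T_0L_0/\mu_0$. For these games, $L<1$ is thus a quantitative counterpart of condition (B6) in [4].

**Corollary 4.1.** *In the class $\mathcal G(n,L)$:*

(i) *if $L<1$, then $\Gamma^*\le\frac12L^{2S}$;*

(ii) *if $L=1$, then $\Gamma^*\le2/S^2$;*

(iii) *if $1<L\le2$, $\delta$ is sufficiently small in terms of $L$, and $n\ge C\delta^{-33}$, then the least $S$ with $\Gamma^*\le\delta$ satisfies*
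$$\exp\frac{c(L-1)}{\sqrt\delta}\le S\le\exp\frac{C(L-1)}{\sqrt\delta}.$$

*In particular, for fixed $L$, a method with cost polynomial in $n$ and $1/\delta$ exists if and only if $L\le1$.*

**Proof.** Parts (i) and (ii) are classical and need no signal. For (i), iterate $p\mapsto F(\Psi(p))$ from $0$ and use Lemma 1.4.

For (ii), the map $\mathcal T=\Psi\circ F\circ\Psi$ is nonexpansive and has a fixed point $u^*\in U$. Halpern's iteration $u^0=0$, $u^{k+1}=\frac{k+1}{k+2}\mathcal Tu^k$, satisfies $|u^k-\mathcal Tu^k|\le2|u^*|/(k+1)$ by [11]. Apply Lemma 1.4 with $p=F(u^{S-1})$.

Part (iii) follows from Theorem 1.1 and the monotonicity of $\Gamma^*$ in $S$. The last assertion also uses that the classes increase with $L$. □

Penalty, dual and Newton methods all fall under (iii) whenever they access the costs through values and derivatives at finitely many points. No choice of penalty parameters or finite element spaces improves the worst-case rate.

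The hard games are necessarily nonquadratic, since one germ determines a quadratic cost. The lower bound therefore does not concern the linear-quadratic computations of [4]. We have not tried to optimize the exponent $66$.
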